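# Lifted Model Construction with Arbitrarily Small Error under Approximate Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted inference replaces the exponentially large table of a commutative factor by a table over counts. Learned factors are commutative only up to a ratio $1+\varepsilon$. The best known guarantee for compressing $k$ such factors is a Chan–Darwiche distance of almost $2k\ln(1+\varepsilon)$, which says little once $k\varepsilon$ is large. We lower this bound to $k\ln(1+\varepsilon)$ and show that no representation of subexponential size does better on the full joint distribution. We then pass this barrier for queries that name boundedly many commutative arguments per factor, in models whose other factors are symmetric. Keeping $N$ representatives per count gives an error of $\tilde O\big(k\varepsilon((1+\varepsilon)^{\Delta/2}-1)/\sqrt N\big)$ for all these queries simultaneously, where $\Delta$ bounds the number of factors sharing a commutative argument. For bounded overlap, any prescribed accuracy is thus attained by a lifted model of polynomial size. The trade-off is optimal up to logarithmic factors among models with the same graph.

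## 1 Introduction

A factor graph (FG) describes a distribution over random variables (randvars) as a product of factors. If a factor is unchanged when the values of some of its arguments are permuted, it suffices to record how often each value occurs. Its table then has polynomial instead of exponential size, and lifted inference algorithms can work on the counts. Factors estimated from data have this symmetry only approximately. Forcing it on them changes the distribution, and the changes add up over the factors. The resulting error is dictated by the noise in the data and the size of the model, so a user cannot choose it. In this paper, we make the error a parameter that can be traded against size while the model stays lifted.

*Previous work.* Lifted variable elimination originates with Poole [13], and counting randvars (CRVs) with Milch et al. [12]. Luttermann et al. [10] and Speller et al. [15] bound the error caused by merging nearly equal factors. The closest work is that of Luttermann, Speller, Braun, Gehrke and Möller [11], who define $\varepsilon$-commutativity and average the potentials of permuted assignments. For $k$ factors, they prove a bound just below $2k\ln(1+\varepsilon)$ and show that it is sharp for this average. Van den Broeck and Niepert [17] remove the bias of a symmetrised model in the limit, by running a Markov chain on the uncompressed model.

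Several of our tools come from other areas. Sampling values for each variable and summing over all their combinations underlies particle belief propagation [6] and product-form estimators [9]. Conditioning on block counts and expanding the remaining interaction is the starting point of coarse-graining by cluster expansions [7], which assumes a small interaction and adds many-body terms. Our change of measure is the one used in PAC-Bayesian bounds [14]. One of our lower bounds combines a spectral argument for approximate rank, in the spirit of [1], with small sample spaces as in [8].

*Our contributions.* We give a compression that keeps $N$ representatives per count and is computed without performing inference. Its error, in the distance used in [11], is at most

$$h\ln(1+\varepsilon)+14a^2(k-h)\,\varepsilon\,\big((1+\varepsilon)^{\Delta/2}-1\big)\sqrt{L/N}.$$

Here $h$ counts the factors in which a query and its evidence name more than a chosen number $s$ of commutative arguments. The numbers $a$ and $\Delta$ describe how the commutative sets overlap, and $L$ is logarithmic in the size of the model when the overlap is bounded. One may always take $h=k$. This requires nothing beyond the hypotheses of [11] and asymptotically halves the bound given there. For $h<k$, the other factors must treat the unnamed arguments symmetrically. For $h=0$, the error tends to zero as $N$ grows, whatever the values of $k$ and $\varepsilon$. We also prove lower bounds for both terms, which match the first exactly and the second up to logarithmic factors.

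*Structure of this paper.* Section 2 fixes notation and recalls the earlier bound. Section 3 presents the construction, its error bound and the lower bounds. The longer proofs are given in full in Appendix A.

## 2 Background

An FG $M$ consists of randvars $\boldsymbol R$ with finite ranges and non-negative factors $\phi_1,\dots,\phi_m$ with argument sets $\boldsymbol R_1,\dots,\boldsymbol R_m$. It encodes the distribution $P_M\propto\prod_i\phi_i$, where the product is not identically zero. We write $[k]=\{1,\dots,k\}$ and $\operatorname{osc}g=\max g-\min g$.

**Definition 1 ($\varepsilon$-Commutative Factor [11]).** Let $\boldsymbol C_i\subseteq\boldsymbol R_i$ consist of at least two randvars with a common range. The *symmetry set* $\mathfrak S_i(\boldsymbol r)$ of an assignment $\boldsymbol r$ to $\boldsymbol R_i$ contains all assignments obtained by permuting the values of $\boldsymbol C_i$. The factor $\phi_i$ is *$\varepsilon$-commutative* with respect to $\boldsymbol C_i$ if $\phi_i(\boldsymbol r')\le(1+\varepsilon)\phi_i(\boldsymbol r)$ whenever $\boldsymbol r'\in\mathfrak S_i(\boldsymbol r)$. It is *commutative* if this holds with $\varepsilon=0$.

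This is equivalent to [11, Def. 3], because $1-\varepsilon\le1/(1+\varepsilon)$. Throughout, $0<\varepsilon\le1$ and $\phi_1,\dots,\phi_k$ are $\varepsilon$-commutative with respect to $\boldsymbol C_1,\dots,\boldsymbol C_k$.

**Definition 2 (Chan–Darwiche Distance [2]).** For distributions $P,Q$ with the same support, $D_{CD}(P,Q)=\operatorname{osc}\ln(Q/P)$, taken over that support. If the supports differ, the distance is infinite.

The distance ignores normalisation constants, satisfies the triangle inequality and is additive over independent components. A ratio of sums lies between the extreme ratios of the summands, which has two consequences. Marginalisation does not increase $D_{CD}$, and $D_{CD}(P,Q)\le\eta$ implies that all conditional probabilities agree up to a factor $e^{\pm\eta}$.

Let $m_{1,i}\ge m_{2,i}\ge2$ be the sizes of the two largest symmetry sets of $\phi_i$. Let $M'$ arise by taking the arithmetic mean over each symmetry set. The main result of [11, Thms. 4 and 5] is the sharp bound

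$$D_{CD}(P_M,P_{M'})\le\sum_{i=1}^k\ln\frac{\big(1+\frac{m_{2,i}-1}{m_{2,i}}\varepsilon\big)(1+\varepsilon)}{1+\varepsilon/m_{1,i}}.\tag{1}$$

Each summand exceeds $\ln(1+\varepsilon)$ unless $m_{1,i}=m_{2,i}=2$, and tends to $2\ln(1+\varepsilon)$ as $|\boldsymbol C_i|$ grows.

We also use $\operatorname{kl}(p'\|p)=p'\ln\frac{p'}p+(1-p')\ln\frac{1-p'}{1-p}$. Pinsker's inequality and the comparison with the Hellinger distance [16, Sec. 2.4] give

$$\operatorname{kl}(p'\|p)\ge2(p'-p)^2,\qquad\operatorname{kl}(p'\|p)\ge\big(\sqrt{p'}-\sqrt p\big)^2.\tag{2}$$

If $\hat p$ is the mean of $N$ i.i.d. variables in $[0,1]$ with expectation $p$, then [5, Thm. 1], applied to both tails, gives

$$\Pr\big[N\operatorname{kl}(\hat p\|p)\ge t\big]\le2e^{-t}\qquad(t>0).\tag{3}$$

## 3 Compression with Several Representatives

We first separate each factor into a commutative part and a perturbation. Let $\phi_i^-(\boldsymbol r)$ be the minimum of $\phi_i$ over $\mathfrak S_i(\boldsymbol r)$. By Definition 1,

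$$\phi_i=\phi_i^-f_i,\qquad f_i=1+\varepsilon u_i,\qquad0\le u_i\le1,\tag{4}$$

where we put $u_i=0$ on symmetry sets on which $\phi_i$ vanishes.

**Proposition 1.** For $H\subseteq[k]$, let $M_H$ arise from $M$ by replacing $\phi_i$ with $\phi_i^-$ for all $i\in H$. Then $D_{CD}(P_M,P_{M_H})\le|H|\ln(1+\varepsilon)$.

*Proof.* The supports agree, and the ratio of the unnormalised distributions is $\prod_{i\in H}f_i\in[1,(1+\varepsilon)^{|H|}]$. ∎

With $H=[k]$, this improves (1) at the same model size. No commutative replacement does better if the factors have disjoint arguments and each takes both values $1$ and $1+\varepsilon$ on some symmetry set. To go further, we distinguish the randvars that a query names from those that it only counts.

**Definition 3 (Blocks and Views).** Two randvars of $\boldsymbol C=\bigcup_i\boldsymbol C_i$ belong to the same *block* if they lie in exactly the same sets $\boldsymbol C_i$. Let $a$ be the largest number of blocks in one set $\boldsymbol C_i$. Let $\Delta$ be the largest number of indices $i$ for which $\boldsymbol C_i$ contains a given block.

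For a set $\boldsymbol U\subseteq\boldsymbol R$ of *named* randvars, the *view* of an assignment consists of the values of $\boldsymbol U$ and, for each block $B$, the histogram of the values of $B\setminus\boldsymbol U$. We write $P_M^{\boldsymbol U}$ for the distribution of the view. The set $\boldsymbol U$ is *admissible* if it contains $\boldsymbol R_i\setminus\boldsymbol C_i$ for all $i\le k$ and

$$\chi=\sum_{\text{assignments to }\boldsymbol R\setminus(\boldsymbol U\cup\boldsymbol C)}\ \prod_{j>k}\phi_j$$

depends only on the view.

The condition on $\chi$ says that the other factors do not tell the unnamed members of a block apart, so that these can be represented by a CRV. The set $\boldsymbol U=\boldsymbol R$ is admissible in every FG, and $P_M^{\boldsymbol R}=P_M$.

*Example 1.* We extend the employee model of [11] to $k$ projects with overlapping teams. The factor $\phi_i$ relates the competences $Com_e$ of the members of team $i$ to the revenue $Rev_i$. Further factors $\phi(Com_e,Sal_e)$, all with the same table, describe salaries. A block corresponds to the employees who work on the same projects, and $\Delta$ is the largest number of projects of an employee. Any set consisting of all revenues and the pairs $Com_e,Sal_e$ of some employees is admissible.

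### 3.1 Replacement of Potentials by Sampled Representatives

Fix integers $s\ge0$ and $N\ge1$. A *cell* of a block $B$ is a non-empty set of assignments to $B$, obtained by prescribing the values of at most $s$ randvars and the histogram of the others. A *row* of $\phi_i$ is a set

$$A=\{\boldsymbol y\}\times\prod_{B\subseteq\boldsymbol C_i}A_B,$$

where $\boldsymbol y$ is an assignment to $\boldsymbol R_i\setminus\boldsymbol C_i$ and the cells $A_B$ prescribe at most $s$ values in total. Every row lies inside one symmetry set.

Let $T$ be the largest number of rows of a factor. Suppose that each $\boldsymbol C_i$ has at most $n$ randvars with at most $q$ values, and that $\boldsymbol R_i\setminus\boldsymbol C_i$ has at most $T_0$ assignments. Then

$$T\le T_0\,(nq+1)^s(n+1)^{a(q-1)}.\tag{5}$$

**Definition 4 (Sampled Representative Factor).** For every cell $A_B$, draw elements $x(A_B,1),\dots,x(A_B,N)$ uniformly from $A_B$, with all draws independent. For a row $A$ of $\phi_i$ and indices $\boldsymbol j=(j_B)_{B\subseteq\boldsymbol C_i}$ in $[N]$, let $x(A,\boldsymbol j)\in A$ be the assignment with components $x(A_B,j_B)$. Define

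$$\tilde\phi_i(A,\boldsymbol j)=\phi_i(x(A,\boldsymbol j))\cdot\frac{\operatorname{mean}_{\boldsymbol r\in A}\phi_i(\boldsymbol r)}{\operatorname{mean}_{\boldsymbol j'}\phi_i(x(A,\boldsymbol j'))},$$

with value $0$ if $\phi_i$ vanishes on $A$.

Factors that share a block use the same representatives, which retains the correlations between their perturbations. The quotient makes the mean of each row exact.

The compressed representation stores $\phi_i^-$ and $\tilde\phi_i$ for $i\le k$, which takes at most $kT(N^a+1)$ potentials. The original tables of these factors can then be discarded. The row means are computed in one pass over $\phi_i$ for each choice of at most $s$ commutative arguments. A query selects the stored rows that it needs, as follows.

**Definition 5 (Query Model).** Let $\boldsymbol U$ be admissible, and let $H\subseteq[k]$ contain every $i$ with $|\boldsymbol C_i\cap\boldsymbol U|>s$. The FG $M_{\boldsymbol U,H}$ has one additional randvar $J_B$ with range $[N]$ for each block. For $i\in H$, it replaces $\phi_i$ by $\phi_i^-$. For $i\in[k]\setminus H$, it replaces $\phi_i$ by $\tilde\phi_i\big(A_i,(J_B)_{B\subseteq\boldsymbol C_i}\big)$, where $A_i$ is the row determined by the view.

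The new factors depend on $B\setminus\boldsymbol U$ only through its histogram, so they are exactly commutative in these arguments. Pairing each histogram with its index $J_B$ leaves the graph over named randvars and histograms unchanged. During variable elimination, a table containing $b$ histograms therefore grows by a factor of at most $N^b$.

### 3.2 Asymptotic Bounds

For a cell $A_B$, let $\mu_B$ be the uniform distribution on $A_B$, and let $\hat\mu_B$ be the empirical distribution of its $N$ representatives. We write $\nu(g)$ for the expectation of $g$ under $\nu$. Fix a linear order of the blocks. We will replace $\mu_B$ by $\hat\mu_B$ one block at a time. While block $B$ is being replaced, the other blocks under consideration have the distribution

$$\rho=\bigotimes_{B'<B}\hat\mu_{B'}\otimes\bigotimes_{B'>B}\mu_{B'}.\tag{6}$$

There can be exponentially many views, but local conditions on the representatives suffice to control all of them. A *test* consists of a block $B$, a non-empty set $S$ of indices $i$ with $B\subseteq\boldsymbol C_i$, and rows $(A_i)_{i\in S}$ that have the same cell on every shared block. Put $u_S=\prod_{i\in S}u_i$, with each $u_i$ restricted to $A_i$. For an assignment $z$ to the other blocks of $\bigcup_{i\in S}\boldsymbol C_i$, within their cells, put

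$$K_S(z)=\operatorname{kl}\big(\hat\mu_B(u_S(\cdot,z))\,\big\|\,\mu_B(u_S(\cdot,z))\big).$$

**Lemma 1.** Let $0<\alpha<1$. With probability at least $1-\alpha$, every test satisfies $\rho(e^{NK_S/2})\le(4akT/\alpha)^{|S|}$.

*Proof.* For fixed $z$, (3) gives

$$\mathbb E\,e^{NK_S(z)/2}\le1+\int_0^\infty\tfrac12e^{t/2}\cdot2e^{-t}\,dt=3.$$

Since $\rho$ depends only on draws for other blocks, also $\mathbb E\,\rho(e^{NK_S/2})\le3$. There are at most $a(kT)^j$ tests with $|S|=j$. By Markov's inequality and the union bound, the failure probability is at most $3a\sum_{j\ge1}(\alpha/(4a))^j=3a\alpha/(4a-\alpha)\le\alpha$. ∎

From now on, let

$$\lambda=\Delta\ln(1+\varepsilon),\qquad\kappa=(1+\varepsilon)^{\Delta/2}-1,\qquad L=\ln\frac{4akT}\alpha+(a-1)\lambda.$$

Consider a set $I\subseteq[k]$ with rows $(A_i)_{i\in I}$ that have the same cell on every shared block. For a product distribution $\nu$ on these cells, define

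$$\Psi(\nu)=\ln\nu\Big(\prod_{i\in I}f_i\Big)-\sum_{i\in I}\ln\nu(f_i).$$

This quantity measures the dependence between the perturbations, which separate averaging of the factors loses. The next lemma shows that the representatives nearly preserve it.

**Lemma 2.** Suppose that the event of Lemma 1 holds. For every such family of rows, and every block $B$ with $B\subseteq\boldsymbol C_i$ for exactly $d\ge1$ indices $i\in I$,

$$\big|\Psi(\hat\mu_B\otimes\rho)-\Psi(\mu_B\otimes\rho)\big|\le(a+6)\,d\,\varepsilon\kappa\sqrt{L/N}.$$

The proof, given in Appendix A, expands the product of the $d$ perturbations in powers of $\varepsilon$. The linear terms almost cancel against the second part of $\Psi$, and the higher terms are compared through their square roots. Summing over the blocks yields our main result.

**Theorem 1.** With probability at least $1-\alpha$, the following holds simultaneously for all admissible $\boldsymbol U$ and all $H$ as in Definition 5. With $h=|H|$,

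$$D_{CD}\big(P_M^{\boldsymbol U},P_{M_{\boldsymbol U,H}}^{\boldsymbol U}\big)\le h\ln(1+\varepsilon)+14a^2(k-h)\,\varepsilon\kappa\sqrt{L/N}.\tag{7}$$

*Proof.* Assume the event of Lemma 1, put $I=[k]\setminus H$, and fix a view $v$. The assignments to $\boldsymbol U\cup\boldsymbol C$ with this view form a product set $\Omega_v$ over the blocks. By admissibility, $\chi\prod_{i\le k}\phi_i^-$ is constant on $\Omega_v$. Let $c(v)$ be this constant multiplied by $|\Omega_v|$.

The view determines rows $(A_i)_{i\in I}$. Let $\mu=\bigotimes_B\mu_B$ and $\hat\mu=\bigotimes_B\hat\mu_B$, with $B$ ranging over the blocks of these rows. By (4), the unnormalised probability of $v$ in $M_H$ is

$$c(v)\,\mu\Big(\prod_{i\in I}f_i\Big).$$

In $M_{\boldsymbol U,H}$, averaging over the indices $J_B$ amounts to integrating against $\hat\mu$. Up to a constant independent of $v$, the probability of $v$ is therefore

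$$c(v)\,\hat\mu\Big(\prod_{i\in I}f_i\Big)\prod_{i\in I}\frac{\mu(f_i)}{\hat\mu(f_i)}.$$

Both expressions vanish exactly when $c(v)=0$. Otherwise, the logarithm of their ratio is $\Psi(\hat\mu)-\Psi(\mu)$. By (6), this telescopes into the differences bounded in Lemma 2. The numbers $d$ sum to at most $a|I|$, so

$$|\Psi(\hat\mu)-\Psi(\mu)|\le a(a+6)|I|\,\varepsilon\kappa\sqrt{L/N}\le7a^2(k-h)\,\varepsilon\kappa\sqrt{L/N}.$$

Thus $D_{CD}(P_{M_H}^{\boldsymbol U},P_{M_{\boldsymbol U,H}}^{\boldsymbol U})$ is at most the second term of (7). Proposition 1, marginalisation and the triangle inequality complete the proof. ∎

If the sets $\boldsymbol C_i$ are disjoint, then $\Psi=0$ and the second term of (7) can be omitted. In general, choosing $H=\emptyset$ gives the following.

**Corollary 1.** Let $\eta>0$ and $N=\lceil196a^4k^2\varepsilon^2\kappa^2L/\eta^2\rceil$. With probability at least $1-\alpha$, the following holds for every admissible $\boldsymbol U$ with $|\boldsymbol C_i\cap\boldsymbol U|\le s$ for all $i$. For all events $E,E'$ determined by the view with $P_M(E')>0$,

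$$e^{-\eta}P_M(E\mid E')\le P_{M_{\boldsymbol U,\emptyset}}(E\mid E')\le e^{\eta}P_M(E\mid E').$$

The evidence $E'$ may involve every factor and may be arbitrarily improbable. For fixed $a,q,s,\alpha$ and $\Delta\varepsilon=O(\log(kn))$, (5) shows that the number of stored potentials is polynomial in $n$, $k$, $T_0$ and $1/\eta$. For the same queries, (1) guarantees only a factor close to $(1+\varepsilon)^{2k}$ when the commutative sets are large.

### 3.3 Optimality of the Bounds

The second term of (7) is nearly optimal, even if the new potentials may be chosen freely and for a single set $\boldsymbol U$.

**Theorem 2.** Let $\Delta\ge2$ be even, let $k$ be a multiple of $\Delta$, let $N\ge\kappa^2$, and let $n$ be a multiple of $2N$. There is an FG $M$ with these parameters and $a=1$ that has the following properties.

1. It consists of $k$ $\varepsilon$-commutative factors. Each has $n$ Boolean commutative arguments and one further argument with at most $4N^2$ values. The set $\boldsymbol U$ of these further arguments is admissible and disjoint from $\boldsymbol C$.
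2. Let $M'$ arise by adding a randvar $J_B$ with $N$ values for each block, and by replacing each $\phi_i$ with any factor over $\boldsymbol R_i\cup\{J_{\boldsymbol C_i}\}$ that is commutative in $\boldsymbol C_i$. Then

$$D_{CD}\big(P_M^{\boldsymbol U},P_{M'}^{\boldsymbol U}\big)\ge\frac{k\varepsilon\kappa}{5(2+\Delta\varepsilon)\sqrt N}.$$

The proof in Appendix A uses that an index with $N$ values can only produce a matrix of rank at most $N$. Since $2^\varepsilon\le1+\varepsilon$, the condition $N\ge\kappa^2$ implies $\Delta\varepsilon\le2\log_2(1+\sqrt N)$. For these FGs, with $s=0$ and $\alpha=1/2$, we also have $L=O(\log(kn))$. Theorems 1 and 2 therefore determine the joint dependence on $k$, $\varepsilon$, $\Delta$ and $N$ up to logarithmic factors.

The first term of (7) cannot be improved by a compact representation of any kind.

**Theorem 3.** Let $1\le t<n$ and $1\le h\le k$. Consider the FGs consisting of $k$ $\varepsilon$-commutative factors with disjoint argument sets, each with $n$ Boolean commutative arguments and one further Boolean argument. Suppose that each such FG is encoded by a string of

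$$\beta<(k-h+1)\binom nt-k$$

bits, from which a decoder derives a distribution $Q^{\boldsymbol U}$ over views for every admissible $\boldsymbol U$. Then $D_{CD}(P_M^{\boldsymbol U},Q^{\boldsymbol U})\ge h\ln(1+\varepsilon)$ for some $M$ and some admissible $\boldsymbol U$ that names $t$ commutative arguments in each of $h$ factors and none in the others.

The proof is a counting argument, given in Appendix A. With $h=k$ and $t=\lfloor n/2\rfloor$, it shows that no representation with fewer than $\binom n{\lfloor n/2\rfloor}-k$ bits guarantees an error below $k\ln(1+\varepsilon)$ on the full joint distribution. Some restriction on the queries is thus necessary in Corollary 1. With $h=1$ and $t=s$, it shows that a factor of order $n^s$ in the size is necessary as well.

## 4 Conclusion

The optimal worst-case error for compressing $k$ $\varepsilon$-commutative factors is $k\ln(1+\varepsilon)$ on the full joint distribution. For admissible queries that name few commutative arguments per factor, several representatives per count reduce the error to any prescribed level, at a nearly optimal rate. Our results are theoretical, and we have not optimised the constants or evaluated the construction empirically. It remains open whether the factor $N^a$ in the table size can be avoided when a commutative set splits into many blocks.

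## A Detailed Proofs

### Proof of Lemma 2

Put $\vartheta=\sqrt{L/N}$ and $I_B=\{i\in I:B\subseteq\boldsymbol C_i\}$, so that $d=|I_B|\le\Delta$. Let $\rho^*$ be the distribution on the blocks other than $B$ that is proportional to $\rho\prod_{i\in I\setminus I_B}f_i$.

*Change of measure.* Let $\emptyset\ne S\subseteq I_B$. The function $K_S$ depends on at most $|S|(a-1)$ blocks. Let $g_S$ be the density of the marginal of $\rho^*$ on these blocks with respect to the marginal of $\rho$. At most $|S|(a-1)\Delta$ of the functions $f_i$ depend on these blocks, and each has values in $[1,1+\varepsilon]$. Hence

$$\operatorname{osc}\ln g_S\le|S|(a-1)\lambda.\tag{8}$$

For $t\in[0,1]$, let $\rho_{S,t}$ be the distribution on these blocks proportional to $g_S^t\rho$. It is the marginal of $\rho$ for $t=0$ and of $\rho^*$ for $t=1$. By (8), its density with respect to $\rho$ is at most $e^{|S|(a-1)\lambda}$. Jensen's inequality and Lemma 1 give

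$$\tfrac N2\,\rho_{S,t}(K_S)\le\ln\rho_{S,t}(e^{NK_S/2})\le|S|(a-1)\lambda+|S|\ln(4akT/\alpha)=|S|L.$$

Thus

$$\rho_{S,t}(K_S)\le2|S|\vartheta^2.\tag{9}$$

*Interpolation.* For $\theta\in[0,1]$, let $\nu_\theta=(1-\theta)\mu_B+\theta\hat\mu_B$, and put

$$Z(\theta)=(\nu_\theta\otimes\rho^*)\Big(\prod_{i\in I_B}f_i\Big),\qquad Z_i(\theta)=(\nu_\theta\otimes\rho)(f_i).$$

These numbers lie in $[1,e^\lambda]$. Up to a term independent of $\theta$, $\Psi(\nu_\theta\otimes\rho)$ equals $\ln Z-\sum_{i\in I_B}\ln Z_i$. Expanding the product gives

$$Z=1+\varepsilon\sum_{i\in I_B}(\nu_\theta\otimes\rho^*)(u_i)+\Gamma(\theta),\qquad\Gamma(\theta)=\sum_{S\subseteq I_B,\,|S|\ge2}\varepsilon^{|S|}(\nu_\theta\otimes\rho^*)(u_S).$$

The function $\Gamma$ is affine and non-negative. With $e_i(z)=\hat\mu_B(u_i(\cdot,z))-\mu_B(u_i(\cdot,z))$, we obtain

$$\frac{\mathrm d}{\mathrm d\theta}\Psi(\nu_\theta\otimes\rho)=\varepsilon\sum_{i\in I_B}\Big(\frac{\rho^*(e_i)}Z-\frac{\rho(e_i)}{Z_i}\Big)+\frac{\Gamma(1)-\Gamma(0)}Z.\tag{10}$$

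*Linear terms.* By (2) and (9), $\rho_{\{i\},t}(e_i^2)\le\vartheta^2$ for all $t\in[0,1]$. In particular, $|\rho(e_i)|\le\vartheta$. The derivative of $\rho_{\{i\},t}(e_i)$ in $t$ is the covariance of $e_i$ and $\ln g_{\{i\}}$ under $\rho_{\{i\},t}$. A standard deviation is at most half the oscillation, so the Cauchy–Schwarz inequality and (8) give

$$|\rho^*(e_i)-\rho(e_i)|\le(a-1)\lambda\vartheta/2.$$

Moreover, $|1/Z-1/Z_i|\le1-e^{-\lambda}\le\lambda$. Using $\lambda/2\le e^{\lambda/2}-1=\kappa$, we get

$$\Big|\frac{\rho^*(e_i)}Z-\frac{\rho(e_i)}{Z_i}\Big|\le\frac{(a-1)\lambda\vartheta}2+\lambda\vartheta\le(a+1)\kappa\vartheta.$$

The first term of (10) is therefore at most $(a+1)d\varepsilon\kappa\vartheta$ in absolute value.

*Higher terms.* Put

$$V=\sum_{S\subseteq I_B,\,|S|\ge2}|S|\varepsilon^{|S|}=d\varepsilon\big((1+\varepsilon)^{d-1}-1\big).$$

The number $\sqrt{\Gamma(\theta)}$ is the Euclidean norm of the vector with entries $\big(\varepsilon^{|S|}\rho^*(z)\,\nu_\theta(u_S(\cdot,z))\big)^{1/2}$, indexed by $z$ and by the sets $S\subseteq I_B$ with $|S|\ge2$. The triangle inequality, (2) and (9) give

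$$\big(\sqrt{\Gamma(1)}-\sqrt{\Gamma(0)}\big)^2\le\sum_{|S|\ge2}\varepsilon^{|S|}\rho^*(K_S)\le2V\vartheta^2.$$

We have $Z\ge1+\Gamma$ and $\Gamma\le V/2$. On $[0,\sqrt{V/2}]$, the derivative of $x\mapsto\ln(1+x^2)$ is at most $\min\{1,\sqrt{2V}\}$. Consequently,

$$\int_0^1\frac{|\Gamma(1)-\Gamma(0)|}{Z}\,\mathrm d\theta\le\big|\ln(1+\Gamma(1))-\ln(1+\Gamma(0))\big|\le\min\{\sqrt{2V},2V\}\,\vartheta.$$

Recall that $(1+\varepsilon)^\Delta=(1+\kappa)^2$. If $\kappa\le1/2$, then $2V\le2d\varepsilon\kappa(\kappa+2)\le5d\varepsilon\kappa$. If $\kappa>1/2$, we use $(1+\varepsilon)^{d-1}-1\le d\varepsilon(1+\kappa)^2$ to get $\sqrt{2V}\le\sqrt2\,d\varepsilon(1+\kappa)\le5d\varepsilon\kappa$. In both cases, the integral is at most $5d\varepsilon\kappa\vartheta$. Integrating (10) over $[0,1]$ proves the lemma. ∎

### Proof of Theorem 2

*Construction.* Put $\ell=2N$ and $p=1/(\kappa+2)$. By Carathéodory's theorem [4], a point in the convex hull of a subset of $\mathbb R^r$ is a convex combination of at most $r+1$ points of that subset. We apply it with $r=\ell(\ell+1)/2$ to the first and second moments of $\ell$ independent Bernoulli$(p)$ variables. This yields a distribution $w$ on $\{0,1\}^\ell$ with the same moments, whose support $\mathcal Y$ has at most $r+1\le4N^2$ elements.

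The FG $M$ consists of $k/\Delta$ disjoint copies of the following component. There are two randvars $Y,Y'$ with range $\mathcal Y$ and a block $B$ of $n$ Boolean randvars, divided into $\ell$ groups of equal size. Let $\phi(x,y)=1+\varepsilon y_t$ if $x$ contains exactly one $1$ and it lies in group $t$. Let $\phi(x,y)=1$ otherwise. The component has $\Delta/2$ copies of $\phi(B,Y)$ and $\Delta/2$ copies of $\phi(B,Y')$. All potentials lie in $[1,1+\varepsilon]$, so the first claim holds.

*Spectrum.* Within one component, consider the views in which $B$ contains exactly one $1$. Their probabilities in $M$ are proportional to

$$G(y,y')=\frac1\ell\sum_{t=1}^\ell\gamma_t(y)\gamma_t(y'),\qquad\gamma_t(y)=\frac{1+\kappa y_t}{1+\kappa p}.$$

Under $w$, the functions $\gamma_t$ are uncorrelated, with mean $1$ and variance

$$\sigma^2=\frac{\kappa^2p(1-p)}{(1+\kappa p)^2}=\frac{\kappa^2}{4(1+\kappa)}\le\frac{\sqrt N}4.$$

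For a matrix $F$ on $\mathcal Y\times\mathcal Y$, write $\bar F(y,y')=\sqrt{w(y)w(y')}\,F(y,y')$. Then $\bar G=XX^\top$ with $X_{yt}=\sqrt{w(y)/\ell}\,\gamma_t(y)$, and $X^\top X=(\boldsymbol1\boldsymbol1^\top+\sigma^2\mathrm{Id})/\ell$. The non-zero singular values of $\bar G$ are therefore $1+\sigma^2/\ell$, once, and $\sigma^2/\ell$, with multiplicity $\ell-1$. In the Frobenius norm,

$$\|\bar G\|^2=1+\frac{\sigma^2}N+\frac{\sigma^4}{2N}\le1+\frac14+\frac1{32},\qquad\text{so}\quad\|\bar G\|\le\frac54.$$

By the Eckart–Young theorem [3], the squared distance from $\bar G$ to any matrix of rank at most $N$ is at least the sum of the squared singular values after the $N$ largest. This distance is thus at least $\sqrt N\sigma^2/\ell=\sigma^2/(2\sqrt N)$.

*Comparison.* In $M'$, the probabilities of the same views form a matrix $G'$. Given the histogram of $B$ and the value of $J_B$, each factor depends on only one of $Y$ and $Y'$. Summing over $J_B$ shows that $G'$ has rank at most $N$.

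If $G'$ has a zero entry, the distance is infinite. Otherwise, let $\tau=\operatorname{osc}\ln(G'/G)$. After scaling $G'$ by a constant, all entries satisfy $|G'/G-1|\le(e^\tau-1)/(e^\tau+1)\le\tau/2$. Hence

$$\frac{\sigma^2}{2\sqrt N}\le\|\bar G'-\bar G\|\le\frac\tau2\cdot\frac54,\qquad\text{which gives}\quad\tau\ge\frac{\kappa^2}{5(1+\kappa)\sqrt N}.$$

Both distributions are products over the $k/\Delta$ components, so the distances add. Bernoulli's inequality gives $\kappa\ge\Delta\varepsilon/2$, and thus $\kappa/(1+\kappa)\ge\Delta\varepsilon/(2+\Delta\varepsilon)$. Altogether,

$$D_{CD}\big(P_M^{\boldsymbol U},P_{M'}^{\boldsymbol U}\big)\ge\frac k\Delta\cdot\frac{\kappa^2}{5(1+\kappa)\sqrt N}\ge\frac{k\varepsilon\kappa}{5(2+\Delta\varepsilon)\sqrt N}.\qquad∎$$

### Proof of Theorem 3

Let $W=\binom nt$. For each $i\le k$, choose a Boolean function $F_i$ on the $W$ assignments to $\boldsymbol C_i$ with exactly $t$ ones. Let $\phi_i(x,y)=1+\varepsilon$ if $x$ has $t$ ones and $y=F_i(x)$, and let $\phi_i(x,y)=1$ otherwise. This gives $2^{kW}$ FGs of the required form.

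Some string encodes at least $2^{kW-\beta}>2^{k+(h-1)W}$ of them. At most $\binom k{h-1}2^{(h-1)W}\le2^{k+(h-1)W}$ of the FGs differ from a given one in fewer than $h$ factors. Hence there are two FGs $M$ and $M'$ with the same string that differ in at least $h$ factors. For $h$ of these indices, choose $x_i$ with $F_i(x_i)\ne F_i'(x_i)$. Let $\boldsymbol U$ consist of all non-commutative arguments and of the randvars that equal $1$ in the chosen assignments $x_i$.

Consider views in which the named commutative arguments equal $1$ and the unnamed parts of the $h$ chosen blocks contain no ones. Such a view fixes these blocks to the assignments $x_i$. Let $v$ be such a view with $y_i=F_i(x_i)$ for the chosen indices. Let $v'$ arise from $v$ by flipping these $h$ values. Then

$$\frac{P_M^{\boldsymbol U}(v)}{P_M^{\boldsymbol U}(v')}=(1+\varepsilon)^h,\qquad\frac{P_{M'}^{\boldsymbol U}(v)}{P_{M'}^{\boldsymbol U}(v')}=(1+\varepsilon)^{-h},$$

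so $D_{CD}(P_M^{\boldsymbol U},P_{M'}^{\boldsymbol U})\ge2h\ln(1+\varepsilon)$. The decoder returns the same $Q^{\boldsymbol U}$ for both FGs. By the triangle inequality, its distance from one of the two distributions is at least $h\ln(1+\varepsilon)$. ∎
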